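# A short proof of the optimality conditions for nonlinear programming on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Zhang and Song established first-order and second-order optimality conditions for nonlinear programming on a Riemannian manifold. We give a short, self-contained proof of these conditions. The first-order condition is proved for a locally Lipschitz objective and differentiable constraints whose active gradients are linearly independent. The gradients need not be continuous. One fixed point equation produces feasible arcs, and the multiplier is any linear minorant of one sublinear function. For twice differentiable data, the same arcs and one Taylor expansion give the second-order necessary condition, and the expansion alone gives the sufficient condition. We use no tangent or normal cones, Farkas lemma, implicit function theorem or Euclidean optimality theorem. We also give a short proof of the authors' theorem on generalized gradients on embedded submanifolds.

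**Keywords** Nonlinear programming · Lagrange multiplier · Riemannian manifold · Generalized gradient · Sublinear function

**Mathematics Subject Classification** 90C30 · 90C46 · 49J52 · 58C20

## 1 Introduction

Optimization problems on manifolds often carry equality and inequality constraints that cannot be absorbed into the manifold. On a finite-dimensional Riemannian manifold $\mathscr M$, such a problem reads

$$
\begin{aligned}
\min_{x\in\mathscr M}\quad & f(x)\\
\text{s.t.}\quad & c_i(x)=0,\quad i\in\mathscr E,\\
& c_i(x)\ge 0,\quad i\in\mathscr I,
\end{aligned}\tag{1.1}
$$

where $\mathscr E$ and $\mathscr I$ are disjoint finite sets. The main result of Yang, Zhang and Song (2014) consists of the optimality conditions for (1.1). Their Theorem 4.1 is the Karush–Kuhn–Tucker (KKT) condition for locally Lipschitz $f$ and differentiable $c_i$, under the linear independence constraint qualification (LICQ). Their Theorems 4.2 and 4.3 are the second-order conditions for twice differentiable data.

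The original proof transports generalized gradients, tangent cones and normal cones through a chart. It then invokes Clarke's (1983) condition for a minimum over a set, which rests on exact penalization and the sum rule. The cones are identified through Nocedal and Wright (2006), where the implicit function theorem and the Farkas lemma are used. The Euclidean second-order theorems are quoted from the same book.

Other proofs are known for parts of this result. For $C^1$ data, Bergmann and Herzog (2019) derive the KKT conditions intrinsically, by means of tangent cones and the Farkas lemma. For $C^1$ data on linear spaces there are short first-order proofs by penalization (McShane (1973), Haeser and dos Santos (2024)) and by the inverse function theorem (May (2020)). Halkin (1974) removed the continuity of the derivatives by using Brouwer's theorem. Blot (2016) refined his rule, still for differentiable objectives, by combining Halkin's implicit function theorem with the Farkas lemma. Ioffe (1993) treated Lipschitz data through the derivative of Michel and Penot (1984) and the theory of fans. Closest in scope to the first-order theorem are the general multiplier rules of Ye (2001, 2004), which mix Lipschitz and differentiable data on linear spaces.

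In this paper we prove all three theorems from the definitions. The first-order argument has two steps.

1. A fixed point equation turns each linearized feasible direction into a feasible arc. Hence the Michel–Penot derivative $p$ of $f$ is nonnegative on these directions.
2. The infimum of $p$ under the linearized constraints is a finite sublinear function of their right-hand side. Any linear minorant of it is a multiplier: one substitution gives stationarity, and another gives the signs.

The second step replaces the normal cone, exact penalization, the nonsmooth sum rule and the Farkas lemma together. It involves no Fritz John stage and no limit of approximate multipliers. The arcs of the first step are reused for the second-order necessary condition on the whole critical cone.

The contribution is this short route, and the individual ideas have earlier sources. The fixed point correction is Halkin's. Arcs along which the active constraints are linear, and the two second-order arguments, are classical (see Nocedal and Wright (2006), Chapter 12). Reading multipliers from a value function comes from convex duality (see Rockafellar (1970)). Botelho (2020) applies the Hahn–Banach theorem to a Lipschitz objective with smooth constraints.

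Section 2 fixes the notation and states the two classical theorems that we quote. Section 3 contains two lemmas, from which Section 4 derives the optimality conditions. Section 5 treats embedded submanifolds, and Section 6 concludes. Our theorems carry the same numbers as in Yang et al. (2014).

## 2 Preliminaries and Notation

Fix $x\in\mathscr M$. The exponential map $\mathrm{Exp}_x$ is a diffeomorphism from a ball about $0\in T_x\mathscr M$ onto a neighborhood of $x$, and its differential at $0$ is the identity. For a function $h$ on $\mathscr M$ we write

$$\hat h:=h\circ \mathrm{Exp}_x .$$

Near $0$ the differential of $\mathrm{Exp}_x$ is bounded, so this map stretches segments by a bounded factor. Thus $\hat h$ is Lipschitz near $0$ whenever $h$ is Lipschitz near $x$ for the Riemannian distance.

Differentiability is meant in the sense of Fréchet. If $h$ is differentiable, then $\nabla\hat h(0)=\operatorname{grad}h(x)$. If $h$ is twice differentiable, then $\nabla^2\hat h(0)=\operatorname{Hess}h(x)$, because the curves $t\mapsto\mathrm{Exp}_x(tu)$ are geodesics. Taylor's formula then reads

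$$\hat h(u)=h(x)+\langle \operatorname{grad}h(x),u\rangle+\tfrac12\operatorname{Hess}h(x)[u,u]+o(\|u\|^2).\tag{2.1}$$

The *active set* at a feasible point $x$ of (1.1) is $\mathscr A(x):=\mathscr E\cup\{i\in\mathscr I: c_i(x)=0\}$. The *LICQ* holds at $x$ if the vectors $\operatorname{grad}c_i(x)$, $i\in\mathscr A(x)$, are linearly independent. The set of *linearized feasible directions* is

$$\mathscr F(x):=\left\{v\in T_x\mathscr M\ \middle|\ \begin{array}{ll}\langle\operatorname{grad}c_i(x),v\rangle=0,& i\in\mathscr E,\\ \langle\operatorname{grad}c_i(x),v\rangle\ge0,& i\in\mathscr A(x)\cap\mathscr I\end{array}\right\},$$

and the *Lagrangian* is $\mathscr L(x,\lambda):=f(x)-\sum_{i\in\mathscr E\cup\mathscr I}\lambda_ic_i(x)$.

A real-valued function on a vector space is *sublinear* if it is subadditive and positively homogeneous. Beyond calculus we use two theorems, both in a finite-dimensional Euclidean space $V$.

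- **Hahn–Banach.** Let $p:V\to\mathbb R$ be sublinear. A linear function on a subspace that is at most $p$ there has a linear extension that is at most $p$ on $V$. In particular, starting from the subspace $\{0\}$, $p$ has a linear minorant.
- **Brouwer.** A continuous map of a closed ball of $V$ into itself has a fixed point.

For $C^1$ constraints, the contraction principle replaces Brouwer's theorem (Remark 3.1).

## 3 Generalized derivatives and feasible arcs

### 3.1 Generalized derivatives

For a function $g$ on an open subset of a Euclidean space, put

$$\Delta_tg(u;v):=\frac{g(u+tv)-g(u)}{t}.$$

For a function $h$ on $\mathscr M$ and $v\in T_x\mathscr M$, the *Clarke* and *Michel–Penot* derivatives are

$$h^\circ(x;v):=\limsup_{u\to0,\ t\downarrow0}\Delta_t\hat h(u;v),\qquad h^\diamond(x;v):=\sup_{w\in T_x\mathscr M}\ \limsup_{t\downarrow0}\Delta_t\hat h(tw;v).$$

The *Clarke generalized gradient* is

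$$\partial h(x):=\{\xi\in T_x\mathscr M:\ \langle\xi,v\rangle\le h^\circ(x;v)\ \text{ for all }v\in T_x\mathscr M\}.\tag{3.1}$$

For locally Lipschitz $h$, these are the $h^\circ$ and $\partial h$ of Yang et al. (2014), written in a normal chart. A differentiable constraint, and hence the Lagrangian, need not be locally Lipschitz. In that case we keep the same formulas and allow infinite values.

**Lemma 3.1** *Let $h$ and $g$ be real-valued functions defined near $x\in\mathscr M$.*

(i) *$h^\diamond(x;v)\le h^\circ(x;v)$ for all $v$.*

(ii) *If $g$ is differentiable at $x$, then $(h+g)^\diamond(x;v)=h^\diamond(x;v)+\langle\operatorname{grad}g(x),v\rangle$.*

(iii) *If $h$ is Lipschitz near $x$, then $h^\diamond(x;\cdot)$ and $h^\circ(x;\cdot)$ are finite and sublinear.*

*Proof* Part (i) holds because $tw\to0$. Part (ii) holds because $\Delta_t\hat g(tw;v)\to\langle\operatorname{grad}g(x),v\rangle$ for each $w$. In (iii), the Lipschitz condition bounds the quotients. Sublinearity follows by taking upper limits in the identities

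$$\Delta_t\hat h(u;sv)=s\,\Delta_{st}\hat h(u;v)\quad(s>0),\qquad \Delta_t\hat h(u;v+v')=\Delta_t\hat h(u+tv';v)+\Delta_t\hat h(u;v').$$

For $h^\diamond$, note that $u=tw$ gives $u=st(w/s)$ and $u+tv'=t(w+v')$, and take the supremum over $w$. ∎

### 3.2 Feasible arcs

The next lemma is a directional form of Halkin's (1974) correction argument. It treats equalities and active inequalities alike. Continuity of the arc for $t>0$ is neither asserted nor needed.

**Lemma 3.2** *Let the $c_i$ be differentiable, let the LICQ hold at a feasible point $x$, and let $v\in\mathscr F(x)$. For all small $t>0$ there are $v_t\in T_x\mathscr M$, with $v_t\to v$ as $t\downarrow0$, such that $\mathrm{Exp}_x(tv_t)$ is feasible and*

$$\hat c_i(tv_t)=t\,\langle\operatorname{grad}c_i(x),v\rangle,\qquad i\in\mathscr A(x).\tag{3.2}$$

*Proof* Write $a_i=\operatorname{grad}c_i(x)$. By the LICQ there are vectors $b_j$ with $\langle a_i,b_j\rangle=\delta_{ij}$ for $i,j\in\mathscr A(x)$. The map

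$$\rho(u):=\sum_{j\in\mathscr A(x)}\big(\hat c_j(u)-\langle a_j,u\rangle\big)\,b_j$$

is continuous near $0$, and $\rho(u)=o(\|u\|)$. As $t\downarrow0$, the maps

$$G_t(w):=v-\rho(tw)/t$$

therefore converge to the constant $v$, uniformly on the ball $\|w-v\|\le1$. For small $t$, $G_t$ sends this ball into itself and so has a fixed point $v_t$. The uniform convergence gives $v_t\to v$.

Taking the inner product of $tv_t+\rho(tv_t)=tv$ with $a_i$ gives (3.2). Since $v\in\mathscr F(x)$, the active constraints hold at $\mathrm{Exp}_x(tv_t)$. The inactive ones hold for small $t$ by continuity. ∎

*Remark 3.1* If the $c_i$ are $C^1$, then $\mathbf DG_t(w)=-\mathbf D\rho(tw)\to0$ uniformly on the ball. So $G_t$ is a contraction for small $t$, and Brouwer's theorem is not needed. This applies in particular throughout Section 4.2.

## 4 Optimality Conditions for the Constrained Problem

In this section $x^*$ is a feasible point, and hats refer to $\mathrm{Exp}_{x^*}$. We abbreviate $\mathscr A=\mathscr A(x^*)$ and $a_i=\operatorname{grad}c_i(x^*)$.

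### 4.1 First-order conditions

**Theorem 4.1 (First-Order Necessary Conditions)** *Let $f$ be locally Lipschitz and the $c_i$ differentiable. If $x^*$ is a local solution of* (1.1) *at which the LICQ holds, then there is a vector $\lambda^*$ with*

$$
\begin{aligned}
&0\in\partial_x\mathscr L(x^*,\lambda^*),\\
&c_i(x^*)=0\quad(i\in\mathscr E),\\
&c_i(x^*)\ge0,\quad\lambda_i^*\ge0,\quad\lambda_i^*c_i(x^*)=0\quad(i\in\mathscr I).
\end{aligned}\tag{4.1}
$$

*The same vector satisfies $\sum_i\lambda_i^*\operatorname{grad}c_i(x^*)\in\partial f(x^*)$.*

*Proof* Let $p:=f^\diamond(x^*;\cdot)$, which is sublinear by Lemma 3.1(iii). Let $L$ be a Lipschitz constant of $\hat f$ near $0$. For $v\in\mathscr F(x^*)$ and small $t>0$, Lemma 3.2 and local optimality give

$$0\le\Delta_t\hat f(0;v_t)\le\Delta_t\hat f(0;v)+L\|v_t-v\|.$$

Letting $t\downarrow0$ and taking $w=0$ in the definition of $f^\diamond$, we get

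$$p\ge0\quad\text{on }\mathscr F(x^*).\tag{4.2}$$

For $y\in\mathbb R^{\mathscr A}$ define

$$S(y):=\{v:\ \langle a_i,v\rangle=y_i\ \ (i\in\mathscr E),\quad\langle a_i,v\rangle\ge y_i\ \ (i\in\mathscr A\cap\mathscr I)\},\qquad q(y):=\inf_{v\in S(y)}p(v).$$

Each $S(y)$ is nonempty by the LICQ. Also $S(y)+S(y')\subset S(y+y')$, $S(sy)=sS(y)$ for $s>0$, and $S(0)=\mathscr F(x^*)$. Fix $v'\in S(-y)$. By (4.2), every $v\in S(y)$ satisfies $p(v)+p(v')\ge p(v+v')\ge0$, so $q(y)$ is finite. By the same properties of $S$, the function $q$ inherits sublinearity from $p$. It therefore has a linear minorant:

$$\sum_{i\in\mathscr A}\lambda_i^*y_i\le q(y)\le p(v)\qquad\text{whenever }v\in S(y).\tag{4.3}$$

Set $\lambda_i^*=0$ for $i\notin\mathscr A$, so that $\lambda_i^*c_i(x^*)=0$ for all $i$.

For $i\in\mathscr A\cap\mathscr I$, take $v=0$ and $y=-e_i$ in (4.3), where $e_i$ is the $i$-th unit vector. This gives $\lambda_i^*\ge0$. Next take any $v$ and $y_i=\langle a_i,v\rangle$. With Lemma 3.1(i) and (ii), this gives

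$$0\le p(v)-\sum_{i\in\mathscr A}\lambda_i^*\langle a_i,v\rangle=\mathscr L(\cdot,\lambda^*)^\diamond(x^*;v)\le\mathscr L(\cdot,\lambda^*)^\circ(x^*;v).$$

Thus $0\in\partial_x\mathscr L(x^*,\lambda^*)$. Since $p\le f^\circ(x^*;\cdot)$, the first inequality also shows that $\sum_i\lambda_i^*a_i\in\partial f(x^*)$. ∎

The next two remarks concern constraints that are differentiable but not $C^1$. They are not used in any proof.

*Remark 4.1* In this generality the Clarke normal cone need not be generated by the active gradients. Take the equality constraint $c(s,y)=y-s^2\sin(1/s)$ on $\mathbb R^2$, with $c(0,y)=y$. The LICQ holds at the origin. The feasible curve has slopes $1$ and $-1$ arbitrarily near the origin, so its Clarke tangent cone there is $\{0\}$ and its normal cone is $\mathbb R^2$. The route through Corollary 4.1 of Yang et al. (2014) thus needs more than differentiability, whereas the proof above does not.

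*Remark 4.2* A topological input cannot be avoided in this generality, because Theorem 4.1 implies Brouwer's theorem. Suppose that a continuous self-map $g_0$ of the closed unit ball of $\mathbb R^k$ had no fixed point. Extend it by $g_0(z)=\max\{2-\|z\|,0\}\,g_0(z/\|z\|)$ for $\|z\|>1$. Then $\inf_z\|g_0(z)-z\|>0$, so mollification gives a smooth, compactly supported $g$ with no fixed point. On $\mathbb R\times\mathbb R^k$, minimize $f(s,y)=s$ subject to $c(s,y)=0$, where

$$c(s,y)=y-s^2g(y/s^2)\quad(s\ne0),\qquad c(0,y)=y.$$

The map $c$ is smooth for $s\neq0$, and $c(s,y)-y=O(s^2)$. So $c$ is differentiable everywhere, and the LICQ holds at the origin. The origin is the only feasible point and hence a solution. With $z=y/s^2$ we have $\partial c/\partial s=2s(\mathbf Dg(z)z-g(z))=O(|s|)$, uniformly in $y$. For every $\lambda$, the Clarke derivative of the Lagrangian at the origin in the direction $(-1,0)$ is therefore $-1$. This contradicts (4.1).

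### 4.2 Second-order conditions

Let $f$ and the $c_i$ be twice differentiable, and let $(x^*,\lambda^*)$ satisfy (4.1). Put $H:=\operatorname{Hess}_x\mathscr L(x^*,\lambda^*)$. The *critical cone* is

$$\mathscr C(x^*,\lambda^*):=\{w\in\mathscr F(x^*):\ \lambda_i^*\langle a_i,w\rangle=0\ \text{ for all }i\in\mathscr A\}.$$

The Lagrangian is now $C^1$, so by the mean value theorem its Clarke derivative is its ordinary directional derivative. Hence (4.1) gives $\operatorname{grad}_x\mathscr L(x^*,\lambda^*)=0$. It also gives $\mathscr L(x^*,\lambda^*)=f(x^*)$, and $\lambda_i^*=0$ for $i\notin\mathscr A$. Formula (2.1) for the Lagrangian becomes

$$\hat f(u)-f(x^*)=\sum_{i\in\mathscr A}\lambda_i^*\hat c_i(u)+\tfrac12H[u,u]+o(\|u\|^2).\tag{4.4}$$

**Theorem 4.2 (Second-Order Necessary Conditions)** *Let $f$ and the $c_i$ be twice differentiable. Let $x^*$ be a local solution of* (1.1) *at which the LICQ holds, and let $\lambda^*$ satisfy* (4.1). *Then $H[w,w]\ge0$ for every $w\in\mathscr C(x^*,\lambda^*)$.*

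*Proof* Apply Lemma 3.2 to $w$ and put $u=tw_t$ in (4.4). For small $t$ the left-hand side is nonnegative. The sum vanishes, since $\lambda_i^*\hat c_i(tw_t)=t\lambda_i^*\langle a_i,w\rangle=0$ by (3.2). Divide by $t^2$ and let $t\downarrow0$. ∎

**Theorem 4.3 (Second-Order Sufficient Conditions)** *Let $f$ and the $c_i$ be twice differentiable, and let $(x^*,\lambda^*)$ satisfy* (4.1). *If $H[w,w]>0$ for every nonzero $w\in\mathscr C(x^*,\lambda^*)$, then $x^*$ is a strict local solution of* (1.1).

*Proof* Otherwise there are feasible points $x_k=\mathrm{Exp}_{x^*}(t_kw_k)$ with $f(x_k)\le f(x^*)$, $t_k\downarrow0$ and $\|w_k\|=1$. Passing to a subsequence, we may assume that $w_k$ tends to a unit vector $w$. For $i\in\mathscr A$ we have $c_i(x_k)/t_k\to\langle a_i,w\rangle$, so $w\in\mathscr F(x^*)$. By (4.4),

$$\sum_{i\in\mathscr A}\lambda_i^*c_i(x_k)+\tfrac12t_k^2H[w,w]\le o(t_k^2).$$

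Every term $\lambda_i^*c_i(x_k)$ is nonnegative. It follows that $H[w,w]\le0$ and that each of these terms is $O(t_k^2)$. Dividing them by $t_k$ gives $\lambda_i^*\langle a_i,w\rangle=0$ in the limit. Thus $w\in\mathscr C(x^*,\lambda^*)$, which contradicts the hypothesis. ∎

## 5 The case of an embedded submanifold of $\mathbb R^m$

Let $\mathscr M$ be an embedded submanifold of $\mathbb R^m$ with the induced metric, and let $P_x$ be the orthogonal projection onto $T_x\mathscr M$. Let $f$ be Lipschitz on a neighborhood of $x\in\mathscr M$ in $\mathbb R^m$. Its restriction $\bar f:=f|_{\mathscr M}$ is Lipschitz near $x$, since the Riemannian distance dominates the Euclidean one. The symbols $f^\circ$ and $\partial f$ refer to $\mathbb R^m$, while $\bar f^\circ$ and $\partial\bar f$ refer to $\mathscr M$.

Following Yang et al. (2014), we call $f$ *regular at $x$ along $T_x\mathscr M$* if $\lim_{t\downarrow0}\Delta_tf(x;v)$ exists and equals $f^\circ(x;v)$ for every $v\in T_x\mathscr M$. The proof below specializes the argument behind Clarke's chain rule (Clarke (1983), Theorem 2.3.10).

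**Theorem 5.1** *Let $\mathscr M$, $x$ and $f$ be as above. Then*

(i) *$\bar f^\circ(x;v)\le f^\circ(x;v)$ for all $v\in T_x\mathscr M$;*

(ii) *$\partial\bar f(x)\subset P_x\partial f(x)$;*

(iii) *equality holds in* (ii) *if $f$ is regular at $x$ along $T_x\mathscr M$.*

*Proof* View $\psi=\mathrm{Exp}_x$ as a smooth map into $\mathbb R^m$, and let $v\in T_x\mathscr M$. Since $\mathbf D\psi(0)v=v$,

$$\frac{\psi(u+tv)-\psi(u)}{t}=\int_0^1\mathbf D\psi(u+stv)v\,ds\longrightarrow v\qquad(u\to0,\ t\downarrow0).$$

As $f$ is Lipschitz, it follows that $\Delta_t(f\circ\psi)(u;v)-\Delta_tf(\psi(u);v)\to0$. Therefore

$$\bar f^\circ(x;v)=\limsup_{\mathscr M\ni y\to x,\ t\downarrow0}\Delta_tf(y;v).$$

Dropping the restriction $y\in\mathscr M$ proves (i). Taking $y=x$ proves the reverse inequality in the regular case.

For $\zeta\in\mathbb R^m$ and $\xi\in T_x\mathscr M$, the equation $P_x\zeta=\xi$ says that $\langle\zeta,\cdot\rangle$ extends $\langle\xi,\cdot\rangle$ from $T_x\mathscr M$ to $\mathbb R^m$. The Hahn–Banach theorem for the sublinear function $f^\circ(x;\cdot)$ thus gives

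$$P_x\partial f(x)=\{\xi\in T_x\mathscr M:\ \langle\xi,v\rangle\le f^\circ(x;v)\ \text{ for all }v\in T_x\mathscr M\}.$$

Comparing this with (3.1) for $\bar f$ proves (ii) and (iii). ∎

## 6 Conclusion

Under the LICQ, the first-order condition of Yang, Zhang and Song follows from one fixed point equation and one linear minorant, for a locally Lipschitz objective and differentiable constraints. For twice differentiable data, the two second-order conditions require in addition only the expansion (4.4). The manifold enters through the exponential map at a single point, so no theory of tangent and normal cones has to be built on it or imported from Euclidean space.
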